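\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\BP}{\mathcal{BP}}
\DeclareMathOperator{\conv}{conv}
\title{The Geometry of Unbeatable Benchmarks and Efficient Pseudo-Arbitrage in Discrete-Time Stochastic Portfolio Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Cui characterized the bankruptcy-proof long-short portfolios that are pseudo-arbitrages relative to the market. We extend their theorem to an arbitrary bankruptcy-proof benchmark, with the exact downside constant, and we decide when such a pseudo-arbitrage exists.

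Our central result is that a functionally generated benchmark cannot be beaten if and only if its generating function has lower limit zero at every extreme point of the state space. No smoothness or symmetry is assumed. On the simplex this replaces Wong's sufficient integral condition by a necessary and sufficient one: the generating function must vanish at the vertices.

We also identify all pseudo-arbitrages that are undominated among portfolios with a given wealth floor, and we give a formula that improves any pseudo-arbitrage to one of them. Finally, in a diverse market every unbeatable portfolio, generated or not, takes unbounded short positions.
\end{abstract}

\section{Introduction}

\subsection{Background}
Consider $n\ge2$ stocks whose market weights move in discrete time in the open simplex
\[
\Delta^{(n)}=\{p\in H: p_1,\dots,p_n>0\},\qquad H=\Big\{p\in\mathbb R^n:\sum_i p_i=1\Big\}.
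\]
Its vertices are $e_1,\dots,e_n$ and its barycenter is $\bar e$.

\paragraph{Convention.}
Topological and convex-analytic notions are relative to $H$. The \emph{market state space} $K$ is any nonempty open convex subset of $\Delta^{(n)}$, possibly $\Delta^{(n)}$ itself. An \emph{extreme point} is an extreme point of $\overline K$, and limits at such a point are taken from within $K$. The market is \emph{diverse} if $\overline K\subset\Delta^{(n)}$. We assume diversity only where we say so.

\medskip
Fernholz's functionally generated portfolios \cite{Fernholz} outperform a diverse and sufficiently volatile market. Pal and Wong \cite{PW} proved a model-free converse: every long-only pseudo-arbitrage is generated by a concave function. Xu and Cui \cite{XC} extended this characterization to bankruptcy-proof portfolios with short positions. Their later papers study the shape of the long-only region \cite{XC2} and the worst-case growth rate of a fixed generated portfolio under restricted dynamics \cite{XC3}. In all of these works the benchmark is the market.

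Other benchmarks were considered by Strong \cite{Strong} in continuous time and by Wong \cite{Wong} in discrete time. Wong asked whether a portfolio that beats the market can be beaten in turn, and whether this hierarchy has maximal elements. He gave a sufficient condition for maximality among smooth long-only portfolios. We are not aware of an earlier necessary and sufficient condition, even for two stocks.

\subsection{Benchmarks and Domination}
A \emph{portfolio} is a map $\pi:K\to H$, with no regularity assumed. When the market weight moves from $p$ to $q$, the value of $\pi$ relative to the market is multiplied by
\[
R_\pi(p,q)=\Big\langle\pi(p),\frac qp\Big\rangle .
\]
This is an affine function of $q$ that equals $1$ at $q=p$. Every affine function $f$ on $H$ with $f(p)=1$ arises in this way from exactly one vector of weights, namely $(p_if(e_i))_i$. We may therefore define a portfolio by specifying $R_\pi$. The market portfolio $\mu$ has $R_\mu\equiv1$.

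Following \cite{XC}, we call $\pi$ \emph{bankruptcy-proof}, and write $\pi\in\BP(K)$, if $R_\pi>0$ on $K\times K$. A \emph{path} is a finite sequence $\gamma=(p_0,\dots,p_m)$ of points of $K$, and it is a \emph{cycle} if $p_m=p_0$. The relative value of $\pi$ along $\gamma$ is
\[
V_\pi(\gamma)=\prod_{k=0}^{m-1}R_\pi(p_k,p_{k+1}).
\]
The portfolio $\pi$ is \emph{generated} by a concave function $\Phi:K\to(0,\infty)$ if $R_\pi(p,q)\ge\Phi(q)/\Phi(p)$ for all $p,q\in K$. It is \emph{buy-and-hold} if it is generated by an affine function, in which case equality holds.

\begin{definition}\label{def:pa}
Let $\pi,\tau\in\BP(K)$.
\begin{enumerate}
\item[(a)] $\tau$ is a \emph{pseudo-arbitrage over $\pi$} if
\begin{enumerate}
\item[(P1)] there is $C\ge0$ such that $V_\tau(\gamma)\ge e^{-C}V_\pi(\gamma)$ for every path $\gamma$;
\item[(P2)] $V_\tau/V_\pi\to\infty$ along some infinite sequence of market weights in $K$.
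\end{enumerate}
\item[(b)] $\tau$ \emph{dominates} $\pi$, written $\tau\succeq\pi$, if $V_\tau(\gamma)\ge V_\pi(\gamma)$ for every cycle $\gamma$.
\item[(c)] $\pi$ is \emph{maximal} if no $\tau\in\BP(K)$ other than $\pi$ dominates it.
\end{enumerate}
\end{definition}

These are the long-short versions of the notions in \cite{Wong}. Domination is equivalent to requiring (P1) on each compact subset of $K$, with a constant depending on the subset (Remark~\ref{rem:compact}).

\subsection{Geometric Motivation: The Known Cases}
We recall the two results closest to ours.

\begin{theorem}[{\cite[Theorem 1.2]{XC}}]\label{thm:XC}
In a diverse market, $\tau\in\BP(K)$ is a pseudo-arbitrage over $\mu$ if and only if it is generated by a concave function that is not affine and is bounded away from zero on $K$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{Wong}}]\label{thm:Wong}
Let $K=\Delta^{(n)}$, and let $\pi$ be generated by a symmetric $C^2$ function $\Phi$. If
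\begin{equation}\label{eq:Wong}
\int_0^1\frac{dt}{\Phi(te_1+(1-t)\bar e)^2}=\infty,
\end{equation}
then no other continuously differentiable long-only portfolio dominates $\pi$.
\end{theorem}

Theorem~\ref{thm:XC} describes the portfolios that beat the market, but does not say which of them can themselves be beaten. Theorem~\ref{thm:Wong} is proved by comparing second derivatives of generating functions, so it uses only infinitesimal market moves. We use finite moves as well. As a result, the rate at which $\Phi$ decays turns out to be irrelevant, and only the location of its zeros matters.

\subsection{Summary of the main results}
\begin{enumerate}
\item \textbf{Characterization of Pseudo-Arbitrage over Any Benchmark.}
A \emph{comparison function} for $(\tau,\pi)$ is a function $U:K\to(0,\infty)$ such that
\begin{equation}\label{eq:comp}
\frac{R_\tau(p,q)}{R_\pi(p,q)}\ge\frac{U(q)}{U(p)},\qquad p,q\in K.
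\end{equation}

\begin{theorem}[Pseudo-Arbitrage over a Benchmark]\label{thm:A}
Let $\pi,\tau\in\BP(K)$. Then $\tau$ is a pseudo-arbitrage over $\pi$ if and only if
\begin{enumerate}
\item[(i)] $(\tau,\pi)$ has a comparison function $U$ with $0<\inf U\le\sup U<\infty$;
\item[(ii)] $\tau\ne\pi$, and $\tau$ and $\pi$ are not both buy-and-hold.
\end{enumerate}
In that case $U$ is unique up to a positive factor, and the least constant in {\rm(P1)} is $\log(\sup U/\inf U)$.
\end{theorem}

For $\pi=\mu$, the comparison functions are exactly the generating functions of $\tau$, and these are automatically bounded above. So Theorem~\ref{thm:XC} is a special case.

\item \textbf{Geometric Criterion for Unbeatable Benchmarks.}
Our central result determines when the set described by Theorem~\ref{thm:A} is empty.

\begin{theorem}[Maximality and Extreme Points]\label{thm:B}
Let $\pi$ be generated by a concave function $\Phi:K\to(0,\infty)$. The following are equivalent.
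\begin{enumerate}
\item[(i)] There is no pseudo-arbitrage over $\pi$.
\item[(ii)] $\pi$ is maximal.
\item[(iii)] $\liminf_{p\to z}\Phi(p)=0$ at every extreme point $z$.
\item[(iv)] For every $\tau\in\BP(K)$ with $\tau\neq\pi$ and every $\delta>0$, there is a cycle $\gamma$ with all steps shorter than $\delta$ such that $V_\tau(\gamma)<V_\pi(\gamma)$.
\end{enumerate}
Whether or not these hold, given $p\in K$ and $v\in H$, there is $\tau\succeq\pi$ with $\tau(p)=v$ if and only if
\begin{equation}\label{eq:attain}
\Big\langle\pi(p)-v,\frac qp\Big\rangle\le\frac{\Phi(q)}{\Phi(p)}\qquad\text{for all }q\in K.
\end{equation}
\end{theorem}

This contains Theorem~\ref{thm:Wong} and shows that \eqref{eq:Wong} is not necessary; see Section~\ref{sec:simplex}.

\item \textbf{The Efficient Pseudo-Arbitrages.}
By Theorem~\ref{thm:B}, every pseudo-arbitrage in Theorem~\ref{thm:XC} can itself be beaten. The improvement may increase the worst loss against the market, so we now hold that loss fixed. Fix an initial state $o\in K$ and a floor $\theta\in[0,1)$, and put
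\[
\mathcal F_\theta=\{\pi\in\BP(K):V_\pi(\gamma)\ge\theta\text{ for every path }\gamma\text{ starting at }o\}.
\]
Call $\pi\in\mathcal F_\theta$ \emph{$\theta$-efficient} if no other member of $\mathcal F_\theta$ dominates it. Let $\check\Phi$ denote the \emph{convex envelope} of $\Phi$, that is, its greatest convex minorant on $K$.

\begin{theorem}[Efficiency under a Wealth Floor]\label{thm:C}
If $\theta>0$, then $\mathcal F_\theta$ consists of the portfolios generated by functions $\Phi$ with $\Phi\ge\theta\Phi(o)$. For any $\theta\in[0,1)$, let $\pi\in\mathcal F_\theta$ be generated by $\Phi$, normalized by $\Phi(o)=1$.
\begin{enumerate}
\item[(i)] $\pi$ is $\theta$-efficient if and only if $\liminf_{p\to z}\Phi(p)=\theta$ at every extreme point $z$. If it is not, then $\mathcal F_\theta$ contains a pseudo-arbitrage over $\pi$.
\item[(ii)] If $\Phi$ is not affine, then $\pi$ is dominated by a $\theta$-efficient portfolio generated by
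\[
\Phi^*=\Phi-\check\Phi+\frac{\theta}{1-\theta}\bigl(1-\check\Phi(o)\bigr).
\]
\end{enumerate}
\end{theorem}

The pseudo-arbitrages of Theorem~\ref{thm:XC} are the members of $\bigcup_{\theta>0}\mathcal F_\theta$ that are not buy-and-hold. Theorem~\ref{thm:C} thus selects the undominated ones at each level of risk.

\item \textbf{General Benchmarks and the Necessity of Short Selling.}
For $p\neq q$, a path from $p$ to $q$ is \emph{straight} if its points are $p+t_k(q-p)$ with $0=t_0<\dots<t_m=1$. Let $m_\pi(p,q)$ be the infimum of $V_\pi$ over these paths. A \emph{$\pi$-model} is a random path $(X_0,\dots,X_m)$ in $K$, with finitely many outcomes, such that $X_k/V_\pi(X_0,\dots,X_k)$ is a martingale. In other words, $\pi$ is the num\'eraire portfolio of the model.

\begin{theorem}[General Benchmarks]\label{thm:D}
Let $\pi\in\BP(K)$. There is a pseudo-arbitrage over $\pi$ if and only if $\pi$ is not maximal. Moreover:
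\begin{enumerate}
\item[(i)] $\pi$ is maximal if and only if, for all $p,q\in K$ and $\varepsilon>0$, some $\pi$-model started at $q$ ends at $p$ with probability at least $1-\varepsilon$.
\item[(ii)] If $\liminf_{q\to z}m_\pi(p,q)=0$ for every $p\in K$ and every extreme point $z$, then $\pi$ is maximal. For $n=2$ the converse holds.
\item[(iii)] If $\pi$ is maximal, then $\pi(p)/p$ is unbounded near every extreme point. In a diverse market it follows that $\liminf_{p\to z}\min_i\pi_i(p)=-\infty$ at every extreme point $z$.
\end{enumerate}
\end{theorem}

In particular, in a diverse market every long-only portfolio admits a pseudo-arbitrage over it.
\end{enumerate}

\section{Comparison Functions and Relative Concavity}
We often use the following fact: a nonnegative concave function on $K$ that vanishes at one point vanishes identically. In particular, an affine function that has one sign on $K$ and vanishes at a point of $K$ is zero.

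\subsection{Cycles and Comparison Functions}
The first lemma is Rockafellar's construction \cite[Theorem 24.8]{Rock}, in the multiplicative form used in \cite[Proposition 4]{PW} and, for generated benchmarks, in \cite[Theorem 3.4]{Wong}. Write $\rho=V_\tau/V_\pi$, and write $\rho(p,q)$ for its value on a single step.

\begin{lemma}\label{lem:pot}
Let $\pi,\tau\in\BP(K)$ and $\delta\in(0,\infty]$. Then $\rho\ge1$ on all cycles with steps shorter than $\delta$ if and only if some $U:K\to(0,\infty)$ satisfies \eqref{eq:comp} whenever $\|q-p\|<\delta$.
\end{lemma}

\begin{proof}
If $U$ exists, multiply \eqref{eq:comp} along the cycle. Conversely, fix $x\in K$ and consider only paths with steps shorter than $\delta$. Any two points of $K$ are joined by such a path. Let $U(q)$ be the infimum of $\rho$ over the paths from $x$ to $q$. If $\gamma'$ is a path from $q$ to $x$, the cycle condition gives $U(q)\ge1/\rho(\gamma')>0$. Appending one step gives $U(q)\le U(p)\rho(p,q)$ for $\|q-p\|<\delta$.
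\end{proof}

\begin{lemma}[Exact Worst Case]\label{lem:exact}
Let $U$ be a comparison function for $(\tau,\pi)$, and let $\gamma_m$ be the straight path from $p$ to $q$ with $m$ equal steps. Then $U$ is continuous, and
\[
\inf\{\rho(\gamma):\gamma\text{ goes from }p\text{ to }q\}=\lim_{m\to\infty}\rho(\gamma_m)=\frac{U(q)}{U(p)}.
\]
In particular, $U$ is unique up to a positive factor. If $\pi$ is generated by $\Phi$, then $V_\pi(\gamma_m)\to\Phi(q)/\Phi(p)$.
\end{lemma}

\begin{proof}
Suppose that the ball of radius $r$ about $x$ lies in $K$. The affine functions $R_\pi(x,\cdot)$ and $R_\tau(x,\cdot)$ are positive on this ball and equal $1$ at $x$. So at $y$ each of them differs from $1$ by at most $\kappa=\|y-x\|/r$. For $\kappa<1$ this gives
\begin{equation}\label{eq:near}
\frac{U(y)}{U(x)}\le\rho(x,y)\le\frac{1+\kappa}{1-\kappa}.
\end{equation}
Since $r$ can be chosen locally uniformly, $U$ is continuous.

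By \eqref{eq:comp}, every path from $p$ to $q$ has $\rho\ge U(q)/U(p)$. Now choose one $r$ for the whole segment $[p,q]$. Let $\gamma_m=(p_0,\dots,p_m)$ and $\kappa=\|q-p\|/(mr)<1$. For $0<k<m$, write $R_\tau(p_k,p_{k\pm1})=1\pm s$ and $R_\pi(p_k,p_{k\pm1})=1\pm t$, with $|s|,|t|\le\kappa$. Then
\[
\rho(p_k,p_{k+1})=\frac{1-s^2}{1-t^2}\cdot\frac1{\rho(p_k,p_{k-1})}\le\frac1{1-\kappa^2}\cdot\frac{U(p_k)}{U(p_{k-1})}.
\]
Multiply these inequalities and use \eqref{eq:near} for the first step:
\[
\rho(\gamma_m)\le\frac{1+\kappa}{1-\kappa}\,(1-\kappa^2)^{-m}\,\frac{U(p_{m-1})}{U(p)}\longrightarrow\frac{U(q)}{U(p)}.
\]
The last assertion is the case of the pair $(\pi,\mu)$.
\end{proof}

\begin{remark}\label{rem:compact}
If $\tau\succeq\pi$, then the continuity of $U$ gives (P1) on each compact subset of $K$. If $\tau\not\succeq\pi$, then repeating a cycle with $\rho<1$ violates (P1) on a finite set. So Definition~\ref{def:pa}(b) agrees with domination on compacts in the sense of \cite{Wong}.
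\end{remark}

\subsection{Concavity Relative to a Benchmark}
Set
\begin{equation}\label{eq:Ap}
A_p(q)=U(p)\bigl(R_\tau(p,q)-R_\pi(p,q)\bigr).
\end{equation}
Then $A_p$ is affine, $A_p(p)=0$, and the inequality in \eqref{eq:comp} reads
\begin{equation}\label{eq:pic}
R_\pi(p,q)\bigl(U(q)-U(p)\bigr)\le A_p(q).
\end{equation}

\begin{definition}
A function $U:K\to\mathbb R$ is \emph{$\pi$-concave} if, for each $p\in K$, some affine function $A_p$ with $A_p(p)=0$ satisfies \eqref{eq:pic} for all $q\in K$.
\end{definition}

For $\pi=\mu$ this is ordinary concavity. Adding a constant preserves $\pi$-concavity. If $U$ is positive and $\pi$-concave, then solving \eqref{eq:Ap} for $R_\tau$ defines a portfolio $\tau$ that satisfies \eqref{eq:comp}. This $\tau$ is bankruptcy-proof and dominates $\pi$.

Suppose that $x=\sum_j\lambda_jx_j$ is a convex combination of points of $K$. Then $\sum_j\lambda_jR_\pi(x,x_j)=1$ and $\sum_j\lambda_jA_x(x_j)=0$. So \eqref{eq:pic} for the pairs $(x,x_j)$ gives the \emph{mean value inequality}
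\begin{equation}\label{eq:mean}
U(x)-c\ \ge\ \sum_j\lambda_jR_\pi(x,x_j)\bigl(U(x_j)-c\bigr),\qquad c\in\mathbb R.
\end{equation}
In particular, $U(x)\ge\min_jU(x_j)$.

\section{Geometric Characterization of Pseudo-Arbitrage over a Benchmark}

\subsubsection*{Proof of the Characterization}
\begin{proof}[Proof of Theorem~\ref{thm:A}]
Property (P1) implies $\tau\succeq\pi$, because cycles can be repeated. By Lemmas~\ref{lem:pot} and~\ref{lem:exact}, (P1) is therefore equivalent to (i), and the statements about uniqueness and the least constant hold.

Assume (i). If \eqref{eq:comp} is strict for some pair $(p,q)$, then $\rho\to\infty$ along $p,q,p,q,\dots$. If it is always an equality, then $\rho\le\sup U/\inf U$ on every path. It remains to show that equality holds throughout if and only if (ii) fails.

If $\tau=\pi$, then $U$ is constant by uniqueness. If both portfolios are buy-and-hold, then $U$ is a multiple of the ratio of their affine generating functions. In either case equality holds throughout.

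Conversely, suppose that equality holds throughout and $\tau\ne\pi$. Then $U$ is not constant. Fix $x\in K$, and put $f=U(x)R_\tau(x,\cdot)$ and $g=R_\pi(x,\cdot)$. These functions are positive on $K$ and $U=f/g$. They are the restrictions of two linear forms on $\mathbb R^n$ that are not proportional. For each $p\in K$,
\[
U(p)\,R_\tau(p,\cdot)\,g=R_\pi(p,\cdot)\,f .
\]
This identity between quadratic forms holds on the open cone over $K$, and hence on $\mathbb R^n$. By unique factorization of polynomials, $R_\pi(p,\cdot)$ is a multiple of $g$. Thus $R_\pi(p,\cdot)=g/g(p)$, and then $R_\tau(p,\cdot)=f/f(p)$. Both portfolios are buy-and-hold.
\end{proof}

The existence of a pseudo-arbitrage now reduces to the failure of a Liouville property.

\begin{prop}\label{prop:liou}
For $\pi\in\BP(K)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\pi$ is not maximal;
\item[(b)] there is a nonconstant positive $\pi$-concave function;
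\item[(c)] there is a pseudo-arbitrage over $\pi$.
\end{enumerate}
In that case the constant $C$ in {\rm(P1)} can be made arbitrarily small.
\end{prop}

\begin{proof}
Clearly (c) implies (a). Let $\tau\succeq\pi$ have comparison function $U$. If $U$ is constant, then every $A_p$ is nonnegative on $K$ and vanishes at $p$. So every $A_p$ is zero and $\tau=\pi$. Hence (a) implies (b).

Assume (b), and choose $x,y$ with $U(x)<U(y)=:c$. For $M>0$ let $W=M+\min(U,c)$. This function is $\pi$-concave: keep $A_p$ where $U(p)<c$, and use $A_p=0$ elsewhere. The resulting $\tau$ satisfies (P1) with $C=\log(1+c/M)$. Since $\tau(y)=\pi(y)$, we have $\rho(y,x)=1>W(x)/W(y)$. So the cycle $y,x,y$ has $\rho>1$, and (P2) holds.
\end{proof}

\section{The Geometry of Maximal and Efficient Portfolios}

\subsection{Analytical Mechanism: The Trend Inequality}
The next estimate is the main step. It bounds the one-period shortfall of a dominating portfolio by the value that the \emph{benchmark} retains along a straight trend.

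\begin{prop}[Trend Inequality]\label{prop:trend}
Let $p\neq q$ be points of $K$, and suppose that \eqref{eq:pic} holds for all pairs of points of $[p,q]$. Then every straight path $\gamma$ from $p$ to $q$ satisfies
\begin{equation}\label{eq:trend}
-A_p(q)\le V_\pi(\gamma)\bigl(U(p)-U(q)\bigr).
\end{equation}
If $\pi$ is generated by $\Phi$, then
\begin{equation}\label{eq:trendPhi}
-A_p(q)\le\frac{\Phi(q)}{\Phi(p)}\bigl(U(p)-U(q)\bigr).
\end{equation}
\end{prop}

\begin{proof}
Write $p_k=p+t_k(q-p)$, and put $w_k=(U(p)-U(p_k))/t_k$ for $1\le k\le m$. Since $A_p(p_1)=t_1A_p(q)$, inequality \eqref{eq:pic} for the pair $(p,p_1)$ gives
\[
-A_p(q)\le R_\pi(p_0,p_1)\,w_1 .
\]
For $1\le k<m$ we have $p_k=(1-\lambda)p+\lambda p_{k+1}$ with $\lambda=t_k/t_{k+1}$. Apply \eqref{eq:mean} to this combination with $c=U(p)$. The term belonging to $p$ vanishes, which leaves
\[
-t_kw_k\ge-\lambda R_\pi(p_k,p_{k+1})\,t_{k+1}w_{k+1},
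\qquad\text{that is,}\qquad
w_k\le R_\pi(p_k,p_{k+1})\,w_{k+1}.
\]
All factors $R_\pi$ are positive and $w_m=U(p)-U(q)$, so these inequalities combine to give \eqref{eq:trend}. For \eqref{eq:trendPhi}, refine the path and use Lemma~\ref{lem:exact}.
\end{proof}

\subsection{The Convex Envelope and the Extreme Points}
Let $z$ be an extreme point and $N$ an open ball about $z$. Then $z$ does not belong to the compact convex set $\conv(\overline K\setminus N)$. Hence there is an affine function $\ell$ with
\begin{equation}\label{eq:cap}
\ell(z)>0,\qquad \ell\le0\ \text{ on }\overline K\setminus N.
\end{equation}

\begin{lemma}\label{lem:env}
Let $\Phi\ge\theta$ on $K$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\liminf_{p\to z}\Phi(p)=\theta$ at every extreme point $z$;
\item[(b)] $K=\conv\{p\in K:\Phi(p)<\theta+\varepsilon\}$ for every $\varepsilon>0$;
\item[(c)] $\check\Phi\equiv\theta$.
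\end{enumerate}
\end{lemma}

\begin{proof}
Under (a), the closure of the convex hull in (b) contains every extreme point, so it equals $\overline K$ by Minkowski's theorem. A convex set contains the interior of its closure, which proves (b). Clearly (b) implies (c).

If (a) fails at $z$, then $\Phi\ge\theta+\eta$ on $K\cap N$ for some $\eta>0$ and some ball $N$ about $z$. Scale $\ell$ in \eqref{eq:cap} so that $\ell\le\eta$ on $\overline K$. Then $\theta+\ell$ is an affine minorant of $\Phi$ that exceeds $\theta$ near $z$, so (c) fails.
\end{proof}

Dominating portfolios are obtained by subtracting convex functions. Subtraction of a constant is the device applied to the diversity-weighted portfolio in \cite{Wong}.

\begin{lemma}[Convex Subtraction]\label{lem:sub}
Let $\pi$ be generated by $\Phi$, and let $g$ be convex with $0\le g<\Phi$ on $K$. For each $p\in K$ choose an affine function $g_p\le g$ with $g_p(p)=g(p)$. Put $\Psi=\Phi-g$ and
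\begin{equation}\label{eq:sub}
R_\tau(p,q)=\frac{\Phi(p)R_\pi(p,q)-g_p(q)}{\Psi(p)}.
\end{equation}
Then $\tau$ is generated by $\Psi$, and $\tau\succeq\pi$ with comparison function $\Psi/\Phi$.
\end{lemma}

\begin{proof}
Put $L=\Phi(p)R_\pi(p,q)\ge\Phi(q)$. Since $g(q)\ge0$,
\[
\Psi(p)R_\tau(p,q)\ge L-g(q)\ge L\Bigl(1-\frac{g(q)}{\Phi(q)}\Bigr)=L\,\frac{\Psi(q)}{\Phi(q)}\ge\Psi(q).
\]
This chain contains both assertions.
\end{proof}

\begin{coro}\label{coro:cut}
Let $\pi$ be generated by $\Phi\ge\theta\ge0$, and suppose that $\check\Phi\not\equiv\theta$. Then some pseudo-arbitrage over $\pi$ is generated by a function $\Psi$ with $\theta\le\Psi\le\Phi$.
\end{coro}

\begin{proof}
Choose $p$ with $\check\Phi(p)>\theta$. A supporting function of $\check\Phi-\theta$ at $p$ is an affine function $f\le\Phi-\theta$ with $f(p)>0$. There is a nonconstant affine $\ell\le f$ on $K$ with $\ell(p)=0$. Indeed, take $f-f(p)$ if $f$ is nonconstant, and otherwise take any sufficiently small nonconstant affine function vanishing at $p$.

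Apply Lemma~\ref{lem:sub} with $g=\frac12\max(\ell,0)\le\frac12(\Phi-\theta)$. The comparison function $1-g/\Phi$ takes values in $[\frac12,1]$ and is not constant, so $\tau\ne\pi$. The function $\Psi$ is not affine, since otherwise $g=\Phi-\Psi$ would be concave. So $\tau$ is not buy-and-hold, and Theorem~\ref{thm:A} applies.
\end{proof}

\subsubsection*{Proof of the Maximality Criterion}
\begin{proof}[Proof of Theorem~\ref{thm:B}]
Proposition~\ref{prop:liou} gives (i)$\Leftrightarrow$(ii). Lemma~\ref{lem:env} and Corollary~\ref{coro:cut}, with $\theta=0$, give (i)$\Rightarrow$(iii). The implication (iv)$\Rightarrow$(ii) is immediate.

(iii)$\Rightarrow$(iv). Suppose that $V_\tau\ge V_\pi$ on all cycles with steps shorter than $\delta$. We show that $\tau=\pi$. Take $U>0$ from Lemma~\ref{lem:pot} and define $A_p$ by \eqref{eq:Ap}. Then \eqref{eq:pic} holds whenever $\|q-p\|<\delta$. Fix $p\in K$ and an integer $m>\operatorname{diam}(K)/\delta$.

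Let $q\in K$ satisfy $A_p(q)<0$. Put
\[
p_k=p+\tfrac km(q-p),\quad \Phi_k=\Phi(p_k),\quad b_k=-A_{p_k}(p_{k+1}),\quad d_k=U(p_k)-U(p_{k+1}).
\]
Then $b_0=-A_p(q)/m>0$. Applying \eqref{eq:trendPhi} on $[p_k,p_{k+1}]$ gives
\[
d_k\ge b_k\Phi_k/\Phi_{k+1},\qquad 0\le k<m.
\]
If $k+1<m$, then $A_{p_{k+1}}(p_k)=b_{k+1}$, because $p_{k+1}$ is the midpoint of $p_k$ and $p_{k+2}$. If also $d_k>0$, then \eqref{eq:pic} for the pair $(p_{k+1},p_k)$ gives
\[
b_{k+1}\ge R_\pi(p_{k+1},p_k)\,d_k\ge d_k\Phi_k/\Phi_{k+1}.
\]
By induction, $b_k\Phi_k^2\ge b_0\Phi_0^2$ and $d_k\ge b_0\Phi_0^2/(\Phi_k\Phi_{k+1})>0$ for all $k<m$. Summing over $k$ and using $U(q)>0$, we obtain
\begin{equation}\label{eq:riemann}
U(p)\ \ge\ -A_p(q)\,\Phi(p)^2\cdot\frac1m\sum_{k=0}^{m-1}\frac1{\Phi_k\Phi_{k+1}}.
\end{equation}
The concave function $\Phi$ is bounded above on $K$. Keeping only the last term of the sum, we find
\[
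-A_p(q)\le\frac{m\,U(p)\sup\Phi}{\Phi(p)^2}\,\Phi(q).
\]
This inequality is trivial when $A_p(q)\ge0$, so it holds for all $q\in K$. Thus a positive multiple of $-A_p$ is an affine minorant of $\Phi$. By (iii) and Lemma~\ref{lem:env}, $\check\Phi\equiv0$, so $-A_p\le0$ on $K$. Since $A_p(p)=0$, we get $A_p\equiv0$, that is, $\tau(p)=\pi(p)$.

It remains to prove the last assertion. If $\tau\succeq\pi$ and $\tau(p)=v$, divide \eqref{eq:trendPhi} by $U(p)$ and use $U(q)>0$. This gives \eqref{eq:attain}.

Conversely, assume \eqref{eq:attain}, and put $\ell(q)=\Phi(p)\langle\pi(p)-v,q/p\rangle$. The concave function $\Phi-\ell$ is nonnegative on $K$ and positive at $p$, hence positive on $K$. Apply Lemma~\ref{lem:sub} with $g=\max(\ell,0)$, choosing $g_p=\ell$ at the given point $p$. Then \eqref{eq:sub} gives $\tau(p)=v$.
\end{proof}

\begin{remark}
The average in \eqref{eq:riemann} is a Riemann sum for an integral of the type \eqref{eq:Wong}. For a fixed number of steps, its last term alone tends to infinity as $\Phi(q)\to0$. This is why no rate of decay is needed.
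\end{remark}

\subsubsection*{Proof of the Efficiency Criterion}
\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $\theta>0$ and $\pi\in\mathcal F_\theta$. No cycle has $V_\pi<1$, since the market could move to it from $o$ and repeat it. By Lemma~\ref{lem:pot}, the pair $(\pi,\mu)$ has a comparison function $\Phi$. It is concave, being the infimum of the affine functions $\Phi(p)R_\pi(p,\cdot)$, so it generates $\pi$. For any generated $\pi$, Lemma~\ref{lem:exact} shows that the infimum of $V_\pi$ over paths starting at $o$ is $\inf\Phi/\Phi(o)$. This proves the description of $\mathcal F_\theta$.

(i) Suppose that the condition on extreme points fails. By Lemma~\ref{lem:env} and Corollary~\ref{coro:cut}, there is a pseudo-arbitrage over $\pi$ generated by some $\Psi$ with $\theta\le\Psi\le\Phi$. Since $\Psi(o)\le1$, it belongs to $\mathcal F_\theta$.

Suppose that the condition holds. For $\theta=0$, apply Theorem~\ref{thm:B}. For $\theta>0$, let $\tau\in\mathcal F_\theta$ dominate $\pi$, and normalize the comparison function by $U(o)=1$. Then $U\Phi$ is a comparison function for $(\tau,\mu)$ and equals $1$ at $o$. Hence $U\Phi\ge\theta$ by Lemma~\ref{lem:exact}.

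It follows that $U\ge\theta/(\theta+\varepsilon)$ on $\{\Phi<\theta+\varepsilon\}$. By Lemma~\ref{lem:env}(b) and \eqref{eq:mean}, the same bound holds on all of $K$. Letting $\varepsilon\downarrow0$ gives $U\ge1=U(o)$. By \eqref{eq:pic}, $A_o\ge0$ on $K$, so $A_o\equiv0$. Using \eqref{eq:pic} again, $U\le1$. Thus $U$ is constant, and $\tau=\pi$ as in the proof of Proposition~\ref{prop:liou}.

(ii) The function $\Phi-\check\Phi$ is concave and nonnegative. It is not identically zero because $\Phi$ is not affine, so it is positive on $K$. Put $c=\theta(1-\check\Phi(o))/(1-\theta)$. Since $\check\Phi\ge\theta$, we have $0\le c\le\theta\le\check\Phi$. Lemma~\ref{lem:sub} with $g=\check\Phi-c$ gives a portfolio that dominates $\pi$ and is generated by $\Phi^*$.

We have $\Phi^*(o)=(1-\check\Phi(o))/(1-\theta)$, so $\Phi^*\ge c=\theta\Phi^*(o)$. If $h$ is a convex minorant of $\Phi^*$, then $h+\check\Phi-c$ is a convex minorant of $\Phi$, and so $h\le c$. The convex envelope of $\Phi^*/\Phi^*(o)$ is therefore the constant $\theta$. Lemma~\ref{lem:env} and part (i) complete the proof.
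\end{proof}

\section{Benchmarks without a Generating Function}
The first assertion of Theorem~\ref{thm:D} is contained in Proposition~\ref{prop:liou}. We prove the three numbered parts in turn, and write $R=R_\pi$.

\subsection{Recurrence}
The following argument is the usual duality between superharmonic functions and recurrence. Analogous links between undominated decision rules and recurrence are due to Brown \cite{Brown} and Eaton \cite{Eaton}.

\begin{proof}[Proof of Theorem~\ref{thm:D}(i)]
The martingale condition says that every conditional one-step law from a state $x$ has the form $\sum_j\lambda_jR(x,x_j)\delta_{x_j}$, where $x=\sum_j\lambda_jx_j$ is a convex combination. Staying at $x$ is one such step.

By \eqref{eq:mean}, a positive $\pi$-concave function $U$ is a supermartingale in every $\pi$-model. The stated property then gives $U(q)\ge(1-\varepsilon)U(p)$ for all $p,q,\varepsilon$. So $U$ is constant, and $\pi$ is maximal by Proposition~\ref{prop:liou}.

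Conversely, let $\pi$ be maximal and fix $p$. Let $h(q)$ be the supremum of $\mathbb P(X_m=p)$ over all $\pi$-models started at $q$. Then $h(p)=1$. Also $h>0$, since every $q\ne p$ is a proper convex combination of $p$ and another point of $K$. Concatenating models, padded with constant steps to a common length, gives
\[
h(x)\ge\sum_j\lambda_jR(x,x_j)h(x_j)\qquad\text{whenever }x=\sum_j\lambda_jx_j .
\]
So the least concave majorant of the bounded function $R(x,\cdot)h$ equals $h(x)$ at $x$. Let $f$ be an affine function supporting this majorant at $x$. Then $A_x=f-h(x)R(x,\cdot)$ satisfies \eqref{eq:pic} for $h$. Thus $h$ is positive and $\pi$-concave, and Proposition~\ref{prop:liou} gives $h\equiv1$.
\end{proof}

\subsection{Ruin along Straight Trends}
\begin{proof}[Proof of Theorem~\ref{thm:D}(ii)]
If $\tau\succeq\pi$, then \eqref{eq:trend} gives $R(p,q)-R_\tau(p,q)\le m_\pi(p,q)$. Under the hypothesis, the left side, which is affine in $q$, is nonpositive at every extreme point and hence on $K$. It vanishes at $q=p$, so $\tau(p)=\pi(p)$.

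Now let $n=2$, and suppose that the condition fails for some $p$ and $z$. Identify $K$ with an interval $(\alpha,\beta)$ in such a way that $p=0$ and $z=\beta$. Write $R(t,s)=1+a(t)(s-t)$. Put $F(s)=m_\pi(0,s)$ for $0<s<\beta$, and $F(0)=1$.

\emph{Step 1: $F$ is concave on $[0,\beta)$.}
Fix $0<t_1<\dots<t_k<\beta$. Let $F_j(s)$ be the minimum of $V_\pi$ over the straight paths from $0$ to $s$ whose intermediate points belong to $\{t_1,\dots,t_j\}$. Then $F_0=R(0,\cdot)$, $F_j=F_{j-1}$ on $[0,t_j]$, and
\[
F_j(s)=\min\{F_{j-1}(s),\,F_{j-1}(t_j)R(t_j,s)\},\qquad s\ge t_j .
\]
This operation keeps the value at $t_j$ and does not increase the right derivative there, so it preserves concavity. Hence $F$ is an infimum of concave functions.

Since $\liminf_{s\to\beta}F(s)>0$, concavity gives $\inf F>0$. Put $w(s)=s/F(s)$ for $s\ge0$ and $w(s)=0$ for $s<0$. This function is bounded and nonconstant, and it is nondecreasing by the concavity of $F$.

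\emph{Step 2: $-w$ is $\pi$-concave.}
At $t\le0$ take $A_t=0$. Let $t>0$, and put $L(s)=F(t)+F'_+(t)(s-t)$, so that $L\ge F$ on $[0,\beta)$. Appending one step to a straight path gives $F(s)\le F(t)R(t,s)$ for $s>t$. Hence $F'_+(t)\le F(t)a(t)$. Both $R(t,s)-L(s)/F(t)$ and $w(s)-w(t)$ therefore have the weak sign of $s-t$. For $s\ge0$ we obtain
\[
R(t,s)\bigl(w(s)-w(t)\bigr)\ge\frac{L(s)}{F(t)}\bigl(w(s)-w(t)\bigr)\ge\frac{s-L(s)w(t)}{F(t)}=:-A_t(s).
\]
The function $A_t$ is affine and vanishes at $t$. The affine function $A_t-w(t)R(t,\cdot)$ is nonnegative at $0$ and negative at $t$, so it is nonnegative for $s<0$. This is the required inequality for $s<0$.

Adding a large constant to $-w$ and applying Proposition~\ref{prop:liou} shows that $\pi$ is not maximal.
\end{proof}

\subsection{The Necessity of Unbounded Short Positions}
\begin{proof}[Proof of Theorem~\ref{thm:D}(iii)]
Suppose that $\|\pi(p)/p\|\le B$ on $K\cap N$, where $B>0$ and $N$ is an open ball about an extreme point $z$. Shrink $N$ to have diameter at most $1/(2B)$. Then
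\[
|R(p,q)-1|\le B\|q-p\|\le\tfrac12,\qquad p,q\in K\cap N.
\]
Take $\ell$ as in \eqref{eq:cap}, scaled so that $\ell(z)>B^2$, and set
\[
G(q)=\ell(q)+B^2(\|q\|^2-1),\qquad W=\exp\bigl(\max(G,0)\bigr).
\]
Then $G(z)>0$ and $G<0$ on $K\setminus N$. The function $W$ is bounded and nonconstant on $K$. We show that $-W$ is $\pi$-concave.

If $G(p)\le0$, take $A_p=0$. If $G(p)>0$, take $A_p(q)=-W(p)\langle\nabla G(p),q-p\rangle$. First let $G(q)\ge0$, so that $p,q\in N$. Write $r=R(p,q)$ and $d=G(q)-G(p)$. We use $re^d\ge1+\log r+d$, together with $r-1-\log r\le(r-1)^2$ for $|r-1|\le\frac12$. These give
\[
r(1-e^d)\le(r-1)^2-d\le B^2\|q-p\|^2-d=-\langle\nabla G(p),q-p\rangle .
\]
Multiplying by $W(p)$ gives \eqref{eq:pic} for $-W$.

If $G(q)<0$, choose $q'\in(p,q)$ with $G(q')=0$. The affine function $A_p-(W(p)-1)R(p,\cdot)$ is negative at $p$, and it is nonnegative at $q'$ by the previous case. So it is nonnegative at $q$, which is again \eqref{eq:pic}.

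By Proposition~\ref{prop:liou}, applied to a large constant minus $W$, the portfolio $\pi$ is not maximal. This proves the first statement. In a diverse market the coordinates of $p$ are bounded away from zero, so a maximal $\pi$ is itself unbounded near each extreme point. Its weights sum to one, so the smallest weight is unbounded below there.
\end{proof}

\section{Examples}

\subsection{Example 1: Long-Only Portfolios on the Simplex}\label{sec:simplex}
Let $K=\Delta^{(n)}$. The bankruptcy-proof portfolios are then the long-only ones \cite[Proposition 2.3]{XC}. A positive concave function on $\Delta^{(n)}$ extends continuously to the closed simplex \cite[Theorem 10.3]{Rock}, and its convex envelope is $\check\Phi(p)=\sum_i\Phi(e_i)p_i$. Theorems~\ref{thm:B} and~\ref{thm:C}, with formula \eqref{eq:sub}, give the following.

\begin{coro}\label{coro:simplex}
Let $\pi$ be generated by $\Phi$ on $\Delta^{(n)}$.
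\begin{enumerate}
\item[(i)] $\pi$ is maximal if and only if $\Phi(e_1)=\dots=\Phi(e_n)=0$.
\item[(ii)] The positions at $p$ of the portfolios that dominate $\pi$ are exactly the vectors $v\in H$ with $v_i\ge\pi_i(p)-p_i\Phi(e_i)/\Phi(p)$ for all $i$.
\item[(iii)] If $\Phi$ is not affine, then $\pi$ is dominated by the maximal portfolio
\[
\pi_i^*(p)=\frac{\Phi(p)\pi_i(p)-\Phi(e_i)p_i}{\Phi(p)-\sum_j\Phi(e_j)p_j}.
\]
\end{enumerate}
\end{coro}

The portfolio $\pi^*$ is Borel if $\pi$ is, and it is $C^1$ if $\Phi$ is $C^2$. A buy-and-hold portfolio is dominated by the equal-weighted portfolio. So (i) also decides maximality within the regularity classes used in \cite{Wong}.

Condition \eqref{eq:Wong} forces $\Phi(e_1)=0$, so Theorem~\ref{thm:Wong} follows by symmetry. To see that \eqref{eq:Wong} is not necessary, take $\Phi(p)=(p_1\cdots p_n)^\beta$ with $0<\beta<1/(2n-2)$. This function is smooth, symmetric and concave, and it generates $\pi_i(p)=\beta+(1-n\beta)p_i$. It vanishes at the vertices, so $\pi$ is maximal. The integrand in \eqref{eq:Wong} has order $(1-t)^{-2(n-1)\beta}$, so the integral converges.

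\begin{remark}
Every constant-weighted portfolio on $\Delta^{(n)}$ that holds at least two stocks is maximal. This cannot be seen from second derivatives. For $n=2$ and $\Phi(x)=x^a(1-x)^{1-a}$, the infinitesimal drift is proportional to
\[
-\Phi''/\Phi=a(1-a)x^{-2}(1-x)^{-2},
\]
which is largest at $a=\frac12$ for every $x$. Theorem~\ref{thm:B} is thus specific to discrete time. The steps in its part (iv) are short in market weight, but near a vertex they may be large relative returns.
\end{remark}

\subsection{Example 2: The Shrunken Portfolios}
Let $S_\lambda(x)=\lambda x+(1-\lambda)\bar e$, with $0<\lambda<1$. The shrunken equal-weighted and entropy portfolios of \cite{XC} are generated by $\Phi_\lambda=\Psi\circ S_\lambda^{-1}$, where $\Psi$ is the geometric mean or the entropy. Take $K=S_\varepsilon(\Delta^{(n)})$ with $0<\varepsilon\le\lambda$. By symmetry, $\Phi_\lambda$ has the same value at all vertices of $\overline K$.

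If $\varepsilon=\lambda$, this value is zero, so both portfolios are maximal. This holds even though the entropy vanishes only at the vertices. If $\varepsilon<\lambda$, the value is positive, so each portfolio admits a pseudo-arbitrage over it. Each is nevertheless $\theta$-efficient for its own floor $\theta=\Phi_\lambda(S_\varepsilon(e_1))/\Phi_\lambda(o)$. Any other portfolio that dominates it must therefore have a strictly lower worst-case value against the market.

\section{Conclusion}
Concavity of the generating function determines whether a portfolio beats the market. Its values at the extreme points determine whether the portfolio can be beaten in turn. Under a wealth floor, a pseudo-arbitrage is efficient exactly when its generating function comes down to the floor at every extreme point. Subtracting the convex envelope and adding a constant achieves this in one step. Without a floor, maximality in a diverse market forces unbounded short selling.

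For benchmarks without a generating function, our criterion is explicit when $n=2$. For $n\ge3$ we obtain a recurrence characterization, one explicit sufficient condition and one explicit necessary condition. We have not found an explicit equivalent condition in that case.

\end{document}
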